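# Precompact convergence of the nonconvex PDHG algorithm: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Barrio, Cheng and Jiang stated that bounded sequences of the Primal-Dual Hybrid Gradient (PDHG) algorithm for $\min_x f(x)+g(Kx)$ converge whenever $f$ and $g$ are semi-algebraic and the step sizes satisfy $2st\|K\|^2<1$. This statement is false: a one-dimensional instance of their own test problem has an orbit of period two. We prove a corrected theorem under an additional hypothesis. If $f$ is proper and lower semicontinuous, $g$ has an $L$-Lipschitz gradient, both are semi-algebraic, $s>2L$ and $st\|K\|^2<1$, then every sequence with bounded primal iterates has finite length and converges to a critical point. Neither function has to be convex, and $K$ is arbitrary. The proof uses one short descent lemma and the Łojasiewicz inequality for the objective. Examples show that the constants $2$ and $1$ in the step size conditions cannot be improved.

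**Key words:** Primal-Dual Hybrid Gradient algorithm, nonconvex optimization, Łojasiewicz inequality, counterexample

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ \Phi(x):=f(x)+g(Kx),\tag{1}$$

where $K\in\mathbb R^{m\times n}$ and the functions $f,g$ may be nonconvex. In the form given in [1], the PDHG algorithm without extrapolation, with step sizes $s,t>0$, reads

$$\begin{cases}
y^{k+1}\in\arg\min_y\big\{\frac s2\|y-Kx^k\|^2-\langle y,q^k\rangle+g(y)\big\},\\[2pt]
q^{k+1}=q^k+s(Kx^k-y^{k+1}),\\[2pt]
x^{k+1}\in\arg\min_x\big\{\frac1{2t}\|x-x^k\|^2+\langle Kx,q^{k+1}\rangle+f(x)\big\}.
\end{cases}\tag{2}$$

Write $d^k:=(x^k,q^k)$. The main theorem of Sun, Barrio, Cheng and Jiang [2, Theorem 3.7] is the following assertion.

> **(S)** If $f$ and $g$ are semi-algebraic, $2st\|K\|^2<1$ and $\{(x^k,y^k,q^k)\}$ is bounded, then $\sum_k\|d^{k+1}-d^k\|<\infty$ and $x^k$ converges to a critical point of $\Phi$.

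**Assertion (S) is false, so it has no proof at full strength.** Proposition 3.1 gives a counterexample, and Remark 3.2 locates the sign error in the published argument. We prove instead Theorem 3.5, which has the conclusion of (S). It adds the hypothesis that $\nabla g$ is $L$-Lipschitz with $s>2L$. It also allows twice the range for $t$, and assumes boundedness of $\{x^k\}$ only.

Earlier work already points to the failure of (S). He, You and Yuan [3] showed that PDHG without extrapolation need not converge on convex problems, even with small constant steps. Möllenhoff, Strekalovskiy, Moeller and Cremers [1] gave nonconvergent quadratic examples when $s$ is at most twice the semiconvexity constant of $g$. Nevertheless, (S) is still cited as a convergence result, for instance in [4].

The closest positive result we know is that of Tapia-Riera, Castera and Papadakis [4]. They prove finite length of bounded primal sequences when $\Phi$ is semi-algebraic, $f$ is weakly convex, and $g$ is convex with a Lipschitz gradient. In that setting they allow extrapolation and a wider range of step sizes than we do. Our theorem needs neither convexity assumption. Convergence is proved in [1] when strong convexity of $f$ outweighs the nonconvexity of $g$. Atenas and Solodov [5] obtain stationarity of cluster points for locally Lipschitz, Clarke regular functions, using vanishing step sizes. A threshold of the form $s>2L$ also occurs in the tight analysis of ADMM by Themelis and Patrinos [6].

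Our proof rests on averaging $g$ over $y^{k+1}$ and its reflection through $Kx^k$. To our knowledge, the resulting Lyapunov function has not been used for (2). It differs from $\Phi(x^k)$ by a term of second order, so the Łojasiewicz inequality is needed for $\Phi$ alone. This removes the lifted function of [2], its subdifferential and the study of its limit set. Working with such a perturbation of $\Phi$ is the idea of Cohen and Teboulle [7], also used in [4]. The final summation is the standard one of [8, 9], and we carry it out in full.

Section 2 recalls the tools. Section 3 contains the counterexample and the corrected theorem. Section 4 tests the hypotheses on examples, and Section 5 concludes.

## 2. Preliminaries

Norms are Euclidean for vectors and spectral for matrices.

### 2.1. Subdifferentials

We write $\partial J$ for the limiting subdifferential of a proper lower semicontinuous function $J$, and call $x$ *critical* if $0\in\partial J(x)$. Minimizers are critical, and $\partial(J+h)=\partial J+\nabla h$ when $h$ is $C^1$ [10, Theorem 10.1 and Exercise 8.8].

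If $\nabla g$ is $L$-Lipschitz, then $\partial\Phi(x)=\partial f(x)+K^\top\nabla g(Kx)$, and integration along a segment gives

$$\big|g(z)-g(y)-\langle\nabla g(y),z-y\rangle\big|\le\tfrac L2\|z-y\|^2\qquad\text{for all }y,z.\tag{3}$$

### 2.2. The Łojasiewicz inequality

A function is *semi-algebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. This class is closed under sums and under composition with linear maps.

**Lemma 2.1** (Bolte, Daniilidis, Lewis and Shiota [11, Theorem 11 and Corollary 12]). *Let $J:\mathbb R^n\to(-\infty,+\infty]$ be proper, lower semicontinuous and semi-algebraic. Let $B\subset\mathbb R^n$ be bounded and $v\in\mathbb R$. There exist $c,\eta>0$ and $\theta\in[\frac12,1)$ such that*

$$|J(x)-v|^\theta\le c\|\xi\|\quad\text{whenever } x\in B,\ \ |J(x)-v|<\eta,\ \ \xi\in\partial J(x).$$

Requiring $\theta\ge\frac12$ costs nothing, since the exponent may be increased once $\eta\le1$.

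## 3. Convergence analysis

### 3.1. Failure of assertion (S)

Let $|y|_0$ equal $0$ at $y=0$ and $1$ elsewhere. The problem below is the test problem (58) of [2] in dimension one.

**Proposition 3.1.** *Let $s,t>0$ with $st\le1$, and put $\alpha=1/\sqrt s$ and $\gamma=st/3$. Take*

$$K=1,\qquad f(x)=\frac1{2t}\big(x-(1+\gamma)\alpha\big)^2,\qquad g(y)=|y|_0 .$$

*From $(x^0,q^0)=(\alpha,0)$, every subproblem of (2) has a unique solution, and $(x^k,y^k,q^k)$, $k\ge1$, alternates between*

$$\big((1-\gamma)\alpha,\ 0,\ s\alpha\big)\qquad\text{and}\qquad\big(\alpha,\ (2-\gamma)\alpha,\ 0\big).$$

*Neither value of $x^k$ is a critical point of $\Phi$. In particular, (S) is false.*

*Proof.* Put $w^k=x^k+q^k/s$. The first step of (2) minimizes $\frac s2(y-w^k)^2+|y|_0$. Its unique solution is $0$ if $s(w^k)^2<2$, and $w^k$ if $s(w^k)^2>2$. The third step is

$$x^{k+1}=\tfrac12\big(x^k+(1+\gamma)\alpha-tq^{k+1}\big).$$

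Since $s(w^0)^2=1$, we get $y^1=0$, $q^1=s\alpha$ and $x^1=(1-\gamma)\alpha$. Then $w^1=(2-\gamma)\alpha$, and $s(w^1)^2\ge25/9>2$. Hence $y^2=w^1$, $q^2=0$ and $x^2=\alpha$, which is the starting state.

The only critical points of $\Phi$ are $0$ and $(1+\gamma)\alpha$. Both functions are semi-algebraic and the orbit is bounded, so all the hypotheses of (S) hold when $2st<1$. □

**Remark 3.2.** The update of $q$ gives

$$\langle q^k-q^{k+1},Kx^k-y^{k+1}\rangle=-s\|Kx^k-y^{k+1}\|^2 .$$

Equation (19) of [2] has a plus sign on the right. With the correct sign, the coefficient $3s/2$ in its equation (20) becomes $-s/2$, and the descent estimate [2, Lemma 3.1] does not follow. That lemma is itself false, because no function can decrease strictly at every step of a periodic orbit.

### 3.2. The corrected theorem

In Proposition 3.1, $f$ is a strongly convex quadratic and $K$ is the identity. Regularity of these two therefore does not rescue (S), and we impose a condition on $g$.

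**Assumption 3.3.** The function $f:\mathbb R^n\to(-\infty,+\infty]$ is proper and lower semicontinuous. The function $g:\mathbb R^m\to\mathbb R$ is differentiable with an $L$-Lipschitz gradient. The step sizes satisfy

$$s>2L,\qquad st\|K\|^2<1 .$$

Let $\{(x^k,y^k,q^k)\}$ be any sequence satisfying (2). Such sequences exist, for example, when $f$ is bounded below. Put $r^k:=Kx^k-y^{k+1}$. The first two steps of (2) give

$$q^{k+1}=\nabla g(y^{k+1}),\qquad s\|r^{k+1}\|=\|q^{k+2}-q^{k+1}\|\le L\|y^{k+2}-y^{k+1}\|.\tag{4}$$

For $k\ge1$ the value $f(x^k)$ is finite, and we define

$$V_k:=f(x^k)+\frac{g(Kx^k+r^k)+g(Kx^k-r^k)}2+\frac s2\|r^k\|^2 .$$

Applying (3) at $y=Kx^k$ with $z=Kx^k\pm r^k$, and using $L\le s$, we obtain

$$0\le V_k-\Phi(x^k)\le s\|r^k\|^2 .\tag{5}$$

**Lemma 3.4.** *Under Assumption 3.3, for every $k\ge1$,*

$$V_k-V_{k+1}\ \ge\ \frac{1-st\|K\|^2}{2t}\,\|x^{k+1}-x^k\|^2+\frac{s^2-4L^2}{8s}\,\|y^{k+2}-y^{k+1}\|^2 .$$

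*Proof.* Put $\Delta=x^{k+1}-x^k$, $u=y^{k+2}-y^{k+1}$, and

$$a=(Kx^{k+1}+r^{k+1})-y^{k+1}=u+2r^{k+1},\qquad b=y^{k+2}-(Kx^k+r^k)=u-2r^k .$$

Then $a+b=2K\Delta$ and $q^{k+2}=q^{k+1}+\frac s2(a-u)$. Since $L\le s/2$, inequality (3) at $y^{k+1}$ and at $y^{k+2}$ gives

$$\begin{aligned}
g(Kx^{k+1}+r^{k+1})-g(y^{k+1})&\le\langle q^{k+1},a\rangle+\tfrac s4\|a\|^2,\\
g(y^{k+2})-g(Kx^k+r^k)&\le\langle q^{k+2},b\rangle+\tfrac s4\|b\|^2 .
\end{aligned}$$

The right sides add up to

$$\langle q^{k+1},a+b\rangle+\tfrac s4\|a+b\|^2-\tfrac s2\langle u,b\rangle=2\langle q^{k+1},K\Delta\rangle+s\|K\Delta\|^2-\tfrac s2\langle u,b\rangle .$$

Comparing $x^{k+1}$ with $x^k$ in the third step of (2) gives

$$f(x^{k+1})-f(x^k)\le-\langle q^{k+1},K\Delta\rangle-\tfrac1{2t}\|\Delta\|^2 .$$

Add to this half of each inequality for $g$. As $y^{k+1}=Kx^k-r^k$ and $y^{k+2}=Kx^{k+1}-r^{k+1}$, the result is

$$V_{k+1}-V_k\le-\tfrac1{2t}\|\Delta\|^2+\tfrac s2\|K\Delta\|^2+\tfrac s2\Big(\|r^{k+1}\|^2-\|r^k\|^2-\tfrac12\langle u,b\rangle\Big).$$

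Finally,

$$-\|r^k\|^2-\tfrac12\langle u,b\rangle=-\big\|r^k-\tfrac u2\big\|^2-\tfrac14\|u\|^2\le-\tfrac14\|u\|^2,$$

and $\|r^{k+1}\|\le\frac Ls\|u\|$ by (4). The lemma follows. □

**Theorem 3.5** (Convergence). *Suppose that Assumption 3.3 holds, that $f$ and $g$ are semi-algebraic, and that $\{x^k\}$ is bounded. Then*

$$\sum_{k=0}^\infty\|d^{k+1}-d^k\|<\infty,$$

*and $(x^k,y^k,q^k)$ converges to $(x^*,Kx^*,\nabla g(Kx^*))$, where $x^*$ is a critical point of $\Phi$.*

*Proof.* The letter $C$ denotes positive constants independent of $k$. The lower semicontinuous function $\Phi$ is bounded below on the bounded set $\{x^k\}$. By (5) and Lemma 3.4, $V_k$ therefore decreases to a finite limit $v$. Put

$$E_k=V_k-v\ge0,\qquad\delta_k=\sqrt{E_k-E_{k+1}}\to0 .$$

Lemma 3.4 and (4) give

$$\|x^{k+1}-x^k\|+\|y^{k+2}-y^{k+1}\|+\|q^{k+2}-q^{k+1}\|+\|r^{k+1}\|\le C\delta_k.\tag{6}$$

In particular $r^k\to0$, and $\Phi(x^k)\to v$ by (5).

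*Finite length.* The optimality condition of the third step of (2), together with (4), shows that

$$\xi^{k+1}:=K^\top\big(\nabla g(Kx^{k+1})-\nabla g(y^{k+1})\big)-\tfrac1t(x^{k+1}-x^k)\in\partial\Phi(x^{k+1}).$$

Since $Kx^{k+1}-y^{k+1}=y^{k+2}-y^{k+1}+r^{k+1}$, estimate (6) gives $\|\xi^{k+1}\|\le C\delta_k$.

Apply Lemma 2.1 with $J=\Phi$, $B=\{x^k\}$ and the level $v$. For large $k$ we get $|\Phi(x^{k+1})-v|\le C\delta_k^{1/\theta}$. Using (5), (6), $\delta_k\le1$ and $1/\theta\le2$, we obtain for large $k$

$$E_k=\delta_k^2+\big(V_{k+1}-\Phi(x^{k+1})\big)+\big(\Phi(x^{k+1})-v\big)\le C\delta_k^{1/\theta}.\tag{7}$$

If $\delta_k>0$, then $E_k>0$, and concavity of $E\mapsto E^{1-\theta}$ yields

$$E_k^{1-\theta}-E_{k+1}^{1-\theta}\ \ge\ (1-\theta)E_k^{-\theta}\delta_k^2\ \ge\ \delta_k/C .\tag{8}$$

The inequality between the two ends is trivial if $\delta_k=0$. Summing gives $\sum_k\delta_k<\infty$, so $\{d^k\}$ has finite length by (6).

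*The limit.* Let $d^k\to(x^*,q^*)$. Then $y^{k+1}=Kx^k-r^k\to Kx^*$, and $q^*=\nabla g(Kx^*)$ by (4). In the third step of (2), compare $x^{k+1}$ with an arbitrary $x$ and let $k\to\infty$. Lower semicontinuity of $f$ gives

$$f(x^*)+\langle Kx^*,q^*\rangle\le f(x)+\langle Kx,q^*\rangle+\tfrac1{2t}\|x-x^*\|^2 .$$

Thus $x^*$ minimizes the right side, and $0\in\partial f(x^*)+K^\top q^*=\partial\Phi(x^*)$. □

The same estimates give rates, by the argument of [8], and a criterion for boundedness.

**Corollary 3.6** (Convergence rate). *Under the hypotheses of Theorem 3.5, let $\theta$ be the exponent used in its proof. If $\theta=\frac12$, then $\|x^k-x^*\|=O(\tau^k)$ for some $\tau\in(0,1)$. If $\theta>\frac12$, then $\|x^k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

*Proof.* For large $k$, (6) and (8) give $\|x^k-x^*\|\le CE_k^{1-\theta}$, and (7) gives $E_k-E_{k+1}\ge E_k^{2\theta}/C$. We may assume that all $E_k$ are positive. If $\theta=\frac12$, then $E_k$ decays geometrically. If $\theta>\frac12$, convexity of $E\mapsto E^{1-2\theta}$ gives $E_{k+1}^{1-2\theta}-E_k^{1-2\theta}\ge(2\theta-1)/C$. Hence $E_k=O(k^{-1/(2\theta-1)})$. □

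**Corollary 3.7** (Boundedness). *If Assumption 3.3 holds and $\Phi$ has bounded sublevel sets, then $\{x^k\}$ is bounded.*

*Proof.* By (5) and Lemma 3.4, $\Phi(x^k)\le V_k\le V_1$ for $k\ge1$. □

## 4. Examples

All the orbits below are computed exactly, and all the functions are semi-algebraic.

### 4.1. The hypotheses of Theorem 3.5

**Example 4.1** (Convexity of $g$ cannot replace smoothness). This is an instance of the phenomenon observed in [3]. Take $K=1$, $f=0$, $g(y)=|y|$ and $st<4$. While $|q^k+sx^k|\le1$, the iteration is

$$y^{k+1}=0,\qquad q^{k+1}=q^k+sx^k,\qquad x^{k+1}=x^k-tq^{k+1}.$$

This linear map preserves the positive definite form $sx^2+stxq+tq^2$, and its only fixed point is the origin. A sufficiently small nonzero starting point therefore stays on an ellipse inside the strip $|q+sx|\le1$. Its orbit is bounded and does not converge.

**Example 4.2** (The condition $s>2L$ cannot be relaxed). This is a rescaling of [1, Example 1]. For any $s,t>0$, take

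$$K=(1,1)^\top,\qquad f(x)=sx^2,\qquad g(y)=-\tfrac s4\|y\|^2 .$$

The gradient of $g$ is $L$-Lipschitz for every $L\ge s/2$. From $x^0=0$ and $q^0=(1,-1)^\top$, the iteration gives $y^{k+1}=2q^k/s$, $q^{k+1}=-q^k$ and $x^{k+1}=0$. Thus $\{d^k\}$ is bounded and does not converge.

**Example 4.3** (The constant $1$ in $st\|K\|^2<1$ cannot be increased). Identify $\mathbb R^2$ with $\mathbb C$. Take $K=I$, $s=1$ and any $t\in(1,\frac32)$. Then $t/(4-2t)\in(\frac12,\frac32)$, so we can choose $L<\frac12$, close to $\frac12$, with

$$\omega:=\frac{tL^2}{1-tL}\in\big(\tfrac12,\tfrac32\big).$$

Let $g(y)=\frac L2|y|^2$, and let $f$ be the indicator function of the $N$-th roots of unity. Put $\phi=2\pi/N$, $\zeta=e^{i\phi}$ and $\beta=(1+L-L\bar\zeta)^{-1}$.

If $(x^k,q^k)=(\zeta^k,L\beta\zeta^{k-1})$, then $y^{k+1}=\beta\zeta^k$ and $q^{k+1}=L\beta\zeta^k$. The point $x^{k+1}$ is a root of unity nearest to $(1-tL\beta)\zeta^k$. As $N\to\infty$,

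$$1-tL\beta=1-tL+itL^2\phi+O(\phi^2),$$

so the argument of this number is $\omega\phi+O(\phi^2)$. For large $N$ it lies in $(\phi/2,3\phi/2)$, which forces $x^{k+1}=\zeta^{k+1}$. The orbit has period $N$, although $s>2L$.

### 4.2. Sparse least squares

For the problem $\min_x\|x\|_0+\frac\lambda2\|Ax-b\|^2$, choose the splitting

$$f=\|\cdot\|_0,\qquad g(y)=\tfrac\lambda2\|y-b\|^2,\qquad K=A .$$

By Theorem 3.5, bounded primal sequences converge to a critical point when $s>2\lambda$ and $st\|A\|^2<1$. The choice of splitting matters, since Proposition 3.1 shows that placing $\|\cdot\|_0$ in $g$ can produce a cycle. Our theorem does not cover the splitting $g=\|\cdot\|_0$ that [2] uses for penalties of the form $\|Kx\|_0$.

## 5. Conclusions

Boundedness, semi-algebraicity and the condition $2st\|K\|^2<1$ do not imply convergence of the PDHG scheme (2), so the main theorem of [2] cannot be proved as stated. Its conclusion holds for proper lower semicontinuous semi-algebraic $f$ and semi-algebraic $g$ with an $L$-Lipschitz gradient, provided that $s>2L$, $st\|K\|^2<1$ and the primal iterates are bounded. The descent estimate behind this result needs only two applications of (3) and a completed square.
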